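\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cI{\mathcal I}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\cR{\mathcal R}
\newcommand\cT{\mathcal T}
\newcommand\cV{\mathcal V}
\newcommand\cW{\mathcal W}
\newcommand\pa{\partial}
\newcommand\ve{\varepsilon}
\newcommand\bone{\mathbf 1}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Small impact expansions of the utility indifference price for non-smooth claims in the Almgren-Chriss model}
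\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how the marginal exponential-utility indifference price of a European option behaves as the temporary impact coefficient $\eta$ of the driftless Almgren-Chriss model tends to zero. The payoff is any sum of a Lipschitz function and a bounded Borel function. For a nonzero option position, we find the exact order of the price correction caused by this position. The correction is $O(\sqrt\eta)$ if and only if the payoff has a weak derivative that is square integrable under the law of the terminal price. This gives the exact range of validity, within this class, of an expansion that Ekren and Nadtochiy proved for payoffs with a bounded Lipschitz derivative. For piecewise smooth payoffs with bounded derivatives, and a terminal inventory penalty proportional to $\eta$, we expand the price to all orders in $\eta^{1/4}$. For a call, the second correction is an explicit multiple of $\eta^{3/4}$. For a digital, the first correction has order $\eta^{1/4}$ and is nonlinear in the position $Q$: it is asymptotically linear for small $Q$ and follows a square-root law for $1\ll|Q|\ll\eta^{-1/2}$.
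\end{abstract}

\section{Introduction}

We study the price at which an agent with exponential utility is willing to trade a European option, when her hedge incurs linear temporary price impact. The underlying follows the Almgren-Chriss model \cite{AC} with a driftless Brownian unaffected price, and the price in question is the marginal utility indifference price $p^*$ (see Definition \ref{def:price}). The dependence of $p^*$ on the number $Q$ of options held by the agent describes the price impact in the option's market. We want to find the behavior of $p^*$ as the impact coefficient $\eta$ of the underlying vanishes, without assuming that the payoff is smooth.

Exponential hedging in this model was considered by Gu\'eant and Pu \cite{GP}. The closest work to ours is that of Ekren and Nadtochiy \cite{EN}, who construct the optimal strategy for Lipschitz payoffs. They also show that $p^*$ differs from the frictionless price by an explicit multiple of $\sqrt\eta$, up to $o(\sqrt\eta)$, if the derivative of the payoff is Lipschitz as well and the penalty on the terminal inventory is proportional to $\eta$ (see \cite[Theorem 3]{EN}). Their expansion thus excludes calls, puts and digitals, and gives no rate for the remainder. Leading-order expansions of value functions, under regularity assumptions, are obtained in \cite{CHM,MMS}. Dolinsky \cite{D} solves the problem explicitly for a quadratic payoff. The papers \cite{DM,DD} compute the limit of indifference prices in a different regime, where the risk aversion grows like $1/\eta$. For the linear-quadratic tracking objective, the value is computed in \cite{BSV}, and Nutz and Voss \cite{NV} relate its rate of decay to a Besov-type modulus of the target. In another liquidity model, \cite{PST} observes that the first-order expansion of the super-hedging cost breaks down for digitals. We know of no expansion of $p^*$, at fixed risk aversion, beyond the one in \cite{EN}.

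Our first result, Theorem \ref{th:leading}, covers every non-constant payoff $H$ that is a sum of a Lipschitz function and a bounded Borel function, every $Q\ne0$, and every nonnegative terminal penalty. It shows that the correction caused by the option position is comparable to the variance that the frictionless option price accumulates over a final time interval of order $\sqrt\eta$. The decay of this variance is known as the fractional smoothness of the payoff (see \cite{GG}). We obtain an asymptotically exact formula if $H$ is uniformly continuous or $\EE[H'(S_T)^2]<\infty$. In particular, under the penalty of \cite{EN}, the expansion of \cite{EN} holds if and only if $\EE[H'(S_T)^2]<\infty$.

Our second result, Theorem \ref{th:series}, expands $p^*$ to all orders in $\eta^{1/4}$. It applies to piecewise smooth payoffs with bounded derivatives, under the penalty of \cite{EN}. For a continuous payoff, the kinks produce an explicit term of order $\eta^{3/4}$. A jump produces a term of order $\eta^{1/4}$, which depends on $Q$ through a universal nonlinear function. Theorem \ref{th:digital} shows that the resulting price impact of a digital option is asymptotically linear for small positions, and proportional to $\sqrt{|Q|}$ for $1\ll|Q|\ll\eta^{-1/2}$. So the linear impact found in \cite{EN} does not persist when the payoff jumps.

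The proofs start by writing the value function in terms of the price shifted by a time-dependent multiple of the inventory. Such a shift, with a constant coefficient, appears in the asymptotically optimal strategies of Dolinsky and Moshe \cite{DM}; a related change of variables is used for permanent impact in \cite{BLZ}. The shift leaves a one-dimensional equation whose nonlinearity is concentrated in a thin layer near maturity. Most of our work is the analysis of this layer. We use standard tools for quadratic Backward Stochastic Differential Equations (BSDEs): the exponential test functions of \cite{Ko}, and the BMO estimates and differentiability arguments of \cite{AIR,BC}. The link between the fractional smoothness of a terminal condition and the regularity of a BSDE solution is studied in \cite{GGG}.

In Section \ref{se:hedging}, we derive the one-dimensional representation of the price and the estimates that we need. Section \ref{se:small} contains the three asymptotic theorems. Two technical proofs are given in the appendices.

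\section{Value function, optimal hedge and the indifference price}\label{se:hedging}

Let $W$ be a Brownian motion, and fix $T,\sigma,\gamma,\eta>0$ and $l\ge0$. Starting at time $t<T$, the unaffected price, the inventory and the cash position are
$$
S_r=s+\sigma(W_r-W_t),\qquad \pi_r=\pi+\int_t^r\nu_u\,du,\qquad X_r=x-\int_t^r(S_u+\eta\nu_u)\nu_u\,du .
$$
The trading rate $\nu$ is admissible if it is progressively measurable in the filtration of $W_\cdot-W_t$ and $\EE\int_t^T\nu_r^2dr<\infty$. As in \cite{EN}, the value function is
$$
\hat V(t,s,\pi,x,Q):=\sup_\nu\EE\Big[-\exp\Big(-\gamma\big(X_T+\pi_TS_T-\tfrac l2\pi_T^2+QH(S_T)\big)\Big)\Big].
$$
Thus $\hat V=-e^{-\gamma(x+\pi s+c)}$, where $c(t,s,\pi,Q):=-\gamma^{-1}\log\inf_\nu J(\nu)$ and
\begin{align}
J(\nu)&:=\EE\, e^{-\gamma(\cW(\nu)+QH(S_T))},\notag\\
\cW(\nu)&:=\pi(S_T-s)+\int_t^T\big(\nu_r(S_T-S_r)-\eta\nu_r^2\big)dr-\frac l2\pi_T^2
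=\int_t^T\pi_r\,dS_r-\eta\int_t^T\nu_r^2dr-\frac l2\pi_T^2.\label{eq:W}
\end{align}
Let $\cG_L$ be the set of Borel functions $G:\RR\to\RR$ such that $|G(x)-G(y)|\le L(1+|x-y|)$ for all $x,y$. The following assumption is in force throughout the paper.

\begin{ass}\label{ass:H}
$H\in\cG_L$ for some $L$. Equivalently, $H$ is a sum of a Lipschitz function and a bounded Borel function.
\end{ass}

We introduce the constants
$$
\kappa:=\sqrt{\frac{\gamma\sigma^2}{2\eta}},\qquad h:=\frac{\sigma}{\sqrt\kappa}=\Big(\frac{2\eta\sigma^2}{\gamma}\Big)^{1/4},\qquad \ve:=\gamma h^2=\sqrt{2\eta\gamma\sigma^2},\qquad b:=\frac{l}{l+\ve}\in[0,1),
$$
which satisfy $\ve\kappa=\gamma\sigma^2$ and $2\eta\kappa=\ve$. For $\tau\ge0$, we set
$$
D(\tau):=(1-b)\cosh\tau+b\sinh\tau,\quad m:=\frac{D'}{D},\quad \lambda:=\frac{D'-b}{D},\quad \rho:=1-\lambda^2,\quad R(\tau):=\int_0^\tau\rho(u)du .
$$
Then
\begin{equation}\label{eq:ode}
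m'=1-m^2,\qquad \lambda'=1-\lambda m,\qquad m(0)=l/\ve,\qquad\lambda(0)=0 .
\end{equation}
Since $\lambda'=(1-2b+bD')/D^2$ and $D'\ge b$, the function $\lambda$ increases and $\rho$ decreases. Moreover, $\lambda$ is a weighted mean of $\tanh\tau$ and $(\cosh\tau-1)/\sinh\tau=\tanh(\tau/2)$. Finally, $\rho=(2\lambda-m)'-b^2/D^2$ and $(\sinh/D)'=(1-b)/D^2$. These facts give
\begin{equation}\label{eq:rho}
\sech^2\tau\le\rho(\tau)\le\sech^2(\tau/2)\le1\wedge4e^{-\tau},\qquad R(\infty)=1+b .
\end{equation}
For $b=0$ we have $\rho=\sech^2$.

\subsection{A one-dimensional equation}

We will express $c$ through the solution of
\begin{equation}\label{eq:g}
\pa_\tau g=\tfrac12\pa_{zz}g-\tfrac12\rho(\tau)(\pa_zg)^2\quad\text{for }\tau>0,\qquad g(0,\cdot)=G .
\end{equation}
Let $B$ be a Brownian motion with augmented filtration $(\cF_r)$, and let $\cP_\tau G(z):=\EE\, G(z+B_\tau)$. For a fixed $(\tau,z)$, we write
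$$
Y_r:=g(\tau-r,z+B_r),\qquad Z_r:=\pa_zg(\tau-r,z+B_r),\qquad \rho_r:=\rho(\tau-r).
$$
The BSDE associated with \eqref{eq:g} is
\begin{equation}\label{eq:bsde}
Y_r=G(z+B_\tau)-\frac12\int_r^\tau\rho_uZ_u^2\,du-\int_r^\tau Z_u\,dB_u,\qquad r\in[0,\tau].
\end{equation}
We denote by $\cB$ the space of progressively measurable pairs $(U,V)$ on $[0,\tau]$, with $U$ continuous, such that
$$
\|(U,V)\|_p:=\Big\|\sup_{r\le\tau}|U_r|+\Big(\int_0^\tau V_r^2dr\Big)^{1/2}\Big\|_{L^p}<\infty\quad\text{for all }p\ge1 .
$$
The next lemma is a version of the linear estimate in \cite{BC}. We need its constants to be independent of $\tau$, so we include the proof in Appendix A.

\begin{lemma}\label{le:linear}
Let $a$ be progressively measurable, with $\EE[\int_\varsigma^\tau a_r^2dr\,|\,\cF_\varsigma]\le\Theta$ for all stopping times $\varsigma\le\tau$. Let $\xi$ be $\cF_\tau$-measurable and $F$ progressively measurable, and assume that $|\xi|+\int_0^\tau|F_r|dr$ has all moments. Then
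$$
U_r=\xi+\int_r^\tau(F_u-a_uV_u)du-\int_r^\tau V_u\,dB_u
$$
has a unique solution $\cT_a(\xi,F)=(U,V)$ in $\cB$. For every $p\ge1$, there are $C,q<\infty$, depending only on $(p,\Theta)$, such that $\|\cT_a(\xi,F)\|_p\le C\,\big\||\xi|+\int_0^\tau|F_r|dr\big\|_{L^q}$.
\end{lemma}

For $R>0$, let $G^{(R)}(z):=\inf_x\{G(z+x)+x^2/(2R)\}$. This function is continuous, as it differs from $z^2/(2R)$ by a finite concave function. Up to the sign convention, it is the modified payoff in the scaling limit of \cite{DM}.

\begin{proposition}\label{prop:g}
Let $G\in\cG_L$, $b\in[0,1)$ and $M:=L+L^2$. There is a unique solution $g=g[G]$ of \eqref{eq:g}, smooth for $\tau>0$, such that $\cP_\tau G-g$ is bounded and, for every $(\tau,z)$, the pair $(Y,Z)$ belongs to $\cB$ and solves \eqref{eq:bsde}. The map $G\mapsto g[G](\tau,z)$ is concave. For all $\tau>0$ and $z,z'\in\RR$,
\begin{gather}
\cP_\tau G^{(R(\tau))}(z)\le g(\tau,z)\le\cP_\tau G(z')+\frac{(z-z')^2}{2R(\tau)},\label{eq:sandwich}\\
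0\le\cP_\tau G(z)-g(\tau,z)\le M,\qquad |\pa_zg(\tau,z)|\le L(1+\tau^{-1/2}).\label{eq:bounds}
\end{gather}
If $(\tilde Y,\tilde Z)$ corresponds to $\tilde G\in\cG_L$, then, with $C,q$ depending only on $(p,L)$,
\begin{equation}\label{eq:stab}
\|(Y-\tilde Y,Z-\tilde Z)\|_p\le C\|(G-\tilde G)(z+B_\tau)\|_{L^q}.
\end{equation}
\end{proposition}

\begin{proof}
Assume first that $G$ is smooth, with bounded derivatives of all orders $\ge1$. The Burgers equation for $\pa_zg$ then has a smooth solution, bounded together with its derivatives on finite time intervals: a contraction argument gives a local solution, and the maximum principle bounds it by $\sup|G'|$. Duhamel's formula recovers $g$, and It\^o's formula gives \eqref{eq:bsde}. For a bounded progressively measurable $\alpha$ and $z_r:=z+B_r+\int_0^r\rho_u\alpha_udu$, It\^o's formula also gives
$$
\EE\Big[G(z_\tau)+\frac12\int_0^\tau\rho_r\alpha_r^2dr\Big]=g(\tau,z)+\frac12\EE\int_0^\tau\rho_r\big(\alpha_r+\pa_zg(\tau-r,z_r)\big)^2dr .
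$$
Hence $g(\tau,z)$ is the minimum of the left hand side over $\alpha$, and it is concave in $G$. The constant control $(z'-z)/R(\tau)$ gives the upper bound in \eqref{eq:sandwich}. The inequality $(\int\rho_r\alpha_rdr)^2\le R(\tau)\int\rho_r\alpha_r^2dr$ gives the lower bound. As $G^{(R)}\ge G-L-RL^2/2$ and $R(\tau)\le2$, the first part of \eqref{eq:bounds} follows.

For the gradient, we use coupling by reflection \cite{LR}. Let $d>0$, let $\varsigma$ be the time at which $B$ first hits $d/2$, and let $B':=B-2B_{\cdot\wedge\varsigma}$. This is a Brownian motion with the same filtration as $B$. We apply the same control to $z+B$ and to $z+d+B'$. The terminal points differ by $d-2B_{\tau\wedge\varsigma}$, which is nonnegative, has mean $d$, and vanishes on $\{\varsigma\le\tau\}$. Therefore
$$
|g(\tau,z+d)-g(\tau,z)|\le L\big(d+\PP(\varsigma>\tau)\big)\le Ld(1+\tau^{-1/2}).
$$

Next, taking conditional expectations in \eqref{eq:bsde}, we obtain, for every stopping time $\varsigma\le\tau$,
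\begin{equation}\label{eq:bmo}
\EE\Big[\int_\varsigma^\tau\rho_rZ_r^2dr\,\Big|\,\cF_\varsigma\Big]=2\big(\cP_{\tau-\varsigma}G-g(\tau-\varsigma,\cdot)\big)(z+B_\varsigma)\le2M .
\end{equation}
The difference of two solutions equals $\cT_a((G-\tilde G)(z+B_\tau),0)$ with $a_r=\rho_r(Z_r+\tilde Z_r)/2$, so Lemma \ref{le:linear} gives \eqref{eq:stab}. This argument does not use the smoothness of the data, and it works with any finite bound in place of $M$. Hence it also proves uniqueness.

For a general $G$, let $G_n:=G*\phi_n$, with standard mollifiers $\phi_n$ supported in $[-1/n,1/n]$. These functions are covered by the first case, and $G_n\in\cG_L$, $|G_n-G|\le2L$, and $G_n\to G$ a.e. By \eqref{eq:stab}, the pairs $(Y^n,Z^n)$ converge in $\cB$ to a solution of \eqref{eq:bsde}. In particular, $g[G_n]$ converges pointwise for $\tau>0$. By \eqref{eq:bounds} and the interior estimates for the heat equation, it converges locally uniformly with all derivatives. The limit solves \eqref{eq:g} and inherits all the stated properties. For the lower bound in \eqref{eq:sandwich}, note that $G_n^{(R)}\ge G^{(R)}*\phi_n$.
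\end{proof}

We record one more consequence of \eqref{eq:rho}, \eqref{eq:bsde} and \eqref{eq:bounds}: for $0\le k\le\tau$,
\begin{equation}\label{eq:tail}
\cP_{\tau-k}[g(k,\cdot)](z)-g(\tau,z)=\frac12\EE\int_0^{\tau-k}\rho_rZ_r^2dr\ge0,\quad\text{and this is at most }8L^2e^{-k}\text{ if }k\ge1 .
\end{equation}

\subsection{Sensitivities of the solution}

\begin{lemma}\label{le:smooth}
Let $w$ range over a compact box in a Euclidean space, and let $G^w\in\cG_L$. Assume that $w\mapsto G^w(z)$ is smooth for each $z$, with $|\pa_w^\alpha G^w(z)|\le C_\alpha(1+|z|)^{|\alpha|+1}$ for every multi-index $\alpha$. Let $b$ be either constant, or a smooth function of $w$ with values in $[0,1/2]$. Then $w\mapsto(Y^w,Z^w)$ is infinitely differentiable in each norm $\|\cdot\|_p$, and
$$
\|\pa_w^\alpha(Y^w,Z^w)\|_p\le C(1+\tau+|z|)^k ,
$$
where $C$ and $k$ depend only on $\alpha$, $p$, $L$, the function $b$, and the constants $C_\beta$.
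\end{lemma}

\begin{proof}
All $w$-derivatives of $\rho^w$ are bounded, because $D\ge\frac12\cosh$ when $b\le1/2$. By \eqref{eq:rho}, $(\rho^{w'})^2\le16\rho^w$ for all $w,w'$. Thus \eqref{eq:bmo} shows that every coefficient $a$ used below satisfies the hypothesis of Lemma \ref{le:linear}, with $\Theta$ depending only on $L$. The terminal value $\xi^w:=G^w(z+B_\tau)$ is smooth in every $L^q$, and its derivatives grow polynomially in $\tau+|z|$. The bound for $\alpha=0$ follows from $(Y,Z)=\cT_{\rho Z/2}(\xi,0)$.

Let $\Delta$ denote the increment from $w$ to $w'$, and drop the superscript $w$. Subtracting the two BSDEs, we obtain
\begin{align*}
\Delta(Y,Z)&=\cT_{\rho^{w'}(Z+Z^{w'})/2}\big(\Delta\xi,\,-\tfrac12\Delta\rho\,Z^2\big)\\
&=\cT_{\rho Z}\big(\Delta\xi,\,-\tfrac12\Delta\rho\,Z^2-(\Delta\rho\,Z+\tfrac12\rho^{w'}\Delta Z)\Delta Z\big).
\end{align*}
By the first line, $\Delta(Y,Z)=O(|\Delta w|)$ in every norm. By the Cauchy-Schwarz inequality, the last product in the second line is then $O(|\Delta w|^2)$ in every space $L^q(\Omega;L^1[0,\tau])$. Hence $(Y,Z)$ is differentiable, and
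\begin{equation}\label{eq:firstder}
\pa_{w_i}(Y,Z)=\cT_{\rho Z}\big(\pa_{w_i}\xi,\,-\tfrac12(\pa_{w_i}\rho)Z^2\big).
\end{equation}
Now let $a=\rho Z$ and $(U,V)=\cT_a(\tilde\xi,F)$, where $\tilde\xi$ and $F$ are differentiable in $w$ in all the spaces $L^q(\Omega)$ and $L^q(\Omega;L^1[0,\tau])$, respectively. Then
$$
\Delta(U,V)=\cT_{a^{w'}}(\Delta\tilde\xi,\Delta F-\Delta a\,V)=\cT_a(\Delta\tilde\xi,\Delta F-\Delta a\,V^{w'}).
$$
As before, $(U,V)$ is differentiable, with partial derivatives $\cT_a(\pa_{w_i}\tilde\xi,\pa_{w_i}F-(\pa_{w_i}a)V)$. By induction, starting from \eqref{eq:firstder}, we get $\pa^\alpha_w(Y,Z)=\cT_a(\pa^\alpha_w\xi,F_\alpha)$ for $|\alpha|\ge1$. Here $F_\alpha$ is a linear combination of the products $\pa_w^{\beta_0}\rho\,\pa_w^{\beta_1}Z\,\pa_w^{\beta_2}Z$ with $|\beta_1|,|\beta_2|<|\alpha|$. The polynomial bounds follow from Lemma \ref{le:linear} by the same induction.
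\end{proof}

\subsection{Representation of the value function and of the optimal control}

For $r<T$, we write $\bar\lambda_r,\bar m_r,\bar\rho_r$ for the values of $\lambda,m,\rho$ at $\kappa(T-r)$. The function
$$
f(t,y,Q):=\gamma^{-1}g[\gamma QH(h\,\cdot)]\big(\kappa(T-t),y/h\big)
$$
solves
\begin{equation}\label{eq:f}
\pa_tf+\frac{\sigma^2}2\pa_{yy}f=\frac{\gamma\sigma^2}2\bar\rho_t(\pa_yf)^2,\qquad f(T,\cdot,Q)=QH .
\end{equation}
The next theorem is the starting point of our expansions. It also extends the feedback representation of \cite[Theorem 2]{EN} to discontinuous payoffs.

\begin{theorem}\label{th:value}
Under Assumption \ref{ass:H}, for all $t<T$ and $(s,\pi,Q)\in\RR^3$,
\begin{equation}\label{eq:c}
c(t,s,\pi,Q)=f(t,s-\ve\bar\lambda_t\pi,Q)-\frac\ve2\bar m_t\pi^2 .
\end{equation}
The optimal control is unique and bounded. It is determined by
\begin{equation}\label{eq:nu}
\nu^*_r=\frac{d\pi_r^*}{dr}=-\kappa\Big(\bar m_r\pi^*_r+\bar\lambda_r\,\pa_yf(r,S_r-\ve\bar\lambda_r\pi^*_r,Q)\Big),\qquad\pi^*_t=\pi .
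\end{equation}
\end{theorem}

\begin{proof}
Since $\lambda\le\tanh$, the gradient bound in \eqref{eq:bounds} shows that $\bar\lambda\,\pa_yf$ is bounded. The function $m$ is bounded too, and the right hand side of \eqref{eq:nu} is locally Lipschitz in $\pi^*_r$ for $r<T$. Hence \eqref{eq:nu} has a unique solution, and $\nu^*$ is bounded by a constant that depends on $H$ only through $L$.

Let $\tilde c$ be the right hand side of \eqref{eq:c}. Using \eqref{eq:ode} and \eqref{eq:f}, we find $\pa_\pi\tilde c=-\ve(\bar m\pi+\bar\lambda\pa_yf)$ and
$$
\pa_t\tilde c+\frac{\sigma^2}2\pa_{ss}\tilde c=\frac{\gamma\sigma^2}2\Big((1-\bar\lambda^2)(\pa_yf)^2+2(1-\bar\lambda\bar m)\pi\,\pa_yf+(1-\bar m^2)\pi^2\Big).
$$
Consequently, $\nu^*=\pa_\pi\tilde c/(2\eta)$ along $(S,\pi^*)$, and $\tilde c$ solves the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{eq:hjb}
\pa_t\tilde c+\frac{\sigma^2}2\pa_{ss}\tilde c+\frac{(\pa_\pi\tilde c)^2}{4\eta}=\frac{\gamma\sigma^2}2(\pi+\pa_s\tilde c)^2 .
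\end{equation}

Assume first that $H$ is smooth, with bounded derivatives. We verify the martingale condition for optimality that is familiar from the duality theory of \cite{D}. Set $y_r:=S_r-\ve\bar\lambda_r\pi_r^*$ and $\Upsilon_r:=\pa_yf(r,y_r,Q)$, which is bounded. By It\^o's formula and \eqref{eq:hjb},
$$
\frac{d\QQ}{d\PP}:=\exp\Big(-\gamma\big(\cW(\nu^*)+QH(S_T)-\tilde c(t,s,\pi,Q)\big)\Big)
$$
is the stochastic exponential of $-\gamma\sigma\int_t^T(\pi_r^*+\Upsilon_r)dW_r$. So $\QQ$ is a probability measure and $J(\nu^*)=e^{-\gamma\tilde c}$. Under $\QQ$, the drift of $S$ is $-\gamma\sigma^2(\pi^*+\Upsilon)$, and \eqref{eq:ode} shows that the drift of $y$ is $-\gamma\sigma^2\bar\rho\,\Upsilon$. Differentiating \eqref{eq:f} in $y$, we see that $\Upsilon$ is a $\QQ$-martingale. Hence the drift of $S+2\eta\nu^*=S-\ve(\bar m\pi^*+\bar\lambda\Upsilon)$ is
$$
\gamma\sigma^2\big(-\pi^*-\Upsilon+(1-\bar m^2)\pi^*+\bar m(\bar m\pi^*+\bar\lambda\Upsilon)+(1-\bar\lambda\bar m)\Upsilon\big)=0 .
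$$
Thus $S+2\eta\nu^*$ is a square integrable $\QQ$-martingale, with terminal value $S_T-l\pi_T^*$. For an admissible $\nu=\nu^*+\mu$, formula \eqref{eq:W} gives
$$
\cW(\nu)-\cW(\nu^*)\le\int_t^T\mu_r\big(S_T-l\pi_T^*-S_r-2\eta\nu_r^*\big)dr-\eta\int_t^T\mu_r^2dr .
$$
If $\EE^\QQ\int_t^T\mu_r^2dr<\infty$, the first integral has zero $\QQ$-mean. Otherwise, the right hand side has $\QQ$-mean $-\infty$, by Young's inequality. In both cases, Jensen's inequality yields
$$
J(\nu)=J(\nu^*)\,\EE^\QQ e^{-\gamma(\cW(\nu)-\cW(\nu^*))}\ge J(\nu^*).
$$

For a general $H$, let $H_n$ correspond to the mollification used in Proposition \ref{prop:g}, and let $J_n,\tilde c_n,\nu^n$ be the associated objects. The functions $H_n-H$ are uniformly bounded and tend to zero a.e. Hence, whenever $J(\nu)<\infty$,
$$
J(\nu)=\lim_nJ_n(\nu)\ge\lim_ne^{-\gamma\tilde c_n}=e^{-\gamma\tilde c}.
$$
The controls $\nu^n$ are uniformly bounded. They converge to $\nu^*$ pointwise on $[t,T)$, by the continuous dependence of \eqref{eq:nu} on its right hand side. The first formula in \eqref{eq:W} and dominated convergence give $J(\nu^*)=\lim_nJ_n(\nu^n)=e^{-\gamma\tilde c}$. Uniqueness follows from the strict convexity of $J$.
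\end{proof}

\subsection{Marginal indifference price}

\begin{definition}\label{def:price}
The utility indifference price of $\Delta Q$ options is the number $P^*$ such that $\hat V(t,s,\pi,x,Q)=\hat V(t,s,\pi,x+P^*,Q-\Delta Q)$. The marginal price is $p^*(t,s,\pi,Q):=\lim_{\Delta Q\to0}P^*/\Delta Q$.
\end{definition}

Thus $p^*=\pa_Qc$, which exists by Theorem \ref{th:value} and Lemma \ref{le:smooth}. From now on $t<T$ is fixed. We write
$$
\theta:=\kappa(T-t),\qquad v:=\sigma^2(T-t)=h^2\theta,\qquad P(t,s):=\EE\, H(S_T),
$$
so that $P$ is the frictionless price. With $G=\gamma QH(h\,\cdot)$, we define the hedging loss
\begin{equation}\label{eq:D}
\cD(y,Q):=QP(t,y)-f(t,y,Q)=\gamma^{-1}\big(\cP_\theta G-g[G](\theta,\cdot)\big)(y/h).
\end{equation}
It is nonnegative, convex and smooth in $Q$, and it vanishes at $Q=0$. Theorem \ref{th:value} gives
\begin{equation}\label{eq:pstar}
p^*(t,s,\pi,Q)=P(t,y_\eta)-\pa_Q\cD(y_\eta,Q),\qquad y_\eta:=s-\ve\lambda(\theta)\pi,
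\end{equation}
where $0\le1-\lambda(\theta)\le2e^{-\theta}$. We will use repeatedly that, if differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge as well.

\section{Small impact asymptotics}\label{se:small}

We now let $\eta\to0$, keeping $\gamma,\sigma,t,T$ fixed, and we assume $h\le1$. We denote by $\varphi_u$ and $\Phi_u$ the density and the distribution function of the centered normal law with variance $u$. The density of $S_T$ is $\varphi:=\varphi_v(\cdot-s)$.

\subsection{Leading order for a general payoff}

In this subsection, the penalty $l\ge0$ may depend on $\eta$ in any way. We write $\pa_sP_r:=\pa_sP(r,S_r)$ and define
\begin{align*}
\cV(u)&:=\EE\big[(H(S_T)-P(T-u,S_{T-u}))^2\big]=\sigma^2\int_{T-u}^T\EE[(\pa_sP_r)^2]dr,\\
A_\eta&:=\gamma\sigma^2\int_t^T\bar\rho_r\,\EE[(\pa_sP_r)^2]dr .
\end{align*}
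For $l=0$, the number $A_\eta$ is, up to normalization, the value of the tracking problem of \cite{BSV} with target $\pa_sP$ and zero initial position. We set $I(H):=\EE[H'(S_T)^2]$ if $H$ agrees a.e.\ with a locally absolutely continuous function, and $I(H):=\infty$ otherwise.

\begin{lemma}\label{le:A}
If $\theta\ge1$, then $\frac25\gamma\cV(1/\kappa)\le A_\eta\le7\gamma\cV(1/\kappa)$. Moreover, $A_\eta/((1+b)\ve)\to I(H)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
The process $\pa_sP_r$ is a martingale on $[t,T)$, so $\EE[(\pa_sP_r)^2]$ increases to some $I_0\in[0,\infty]$ as $r\uparrow T$. We split $[t,T]$ into intervals of length $1/\kappa$, starting from $T$. Then \eqref{eq:rho} gives the two bounds, since $\sech^21>2/5$ and $4\sum_{n\ge0}e^{-n}<7$. Next,
$$
\frac{A_\eta}{(1+b)\ve}=\int_0^\theta\frac{\rho(\tau)}{1+b}\,\EE[(\pa_sP_{T-\tau/\kappa})^2]\,d\tau\to I_0,
$$
because $\rho/(1+b)$ is a probability density bounded by $4e^{-\tau}$.

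It remains to show that $I_0=I(H)$. If $I(H)<\infty$, integration by parts gives $\pa_sP_r=\EE[H'(S_T)\,|\,S_u,\,u\le r]$, and martingale convergence gives $I_0=I(H)$. If $I_0<\infty$, then $\pa_sP(r,\cdot)$ stays bounded in $L^2_{loc}$ while $P(r,\cdot)\to H$ in $L^1_{loc}$. Hence $H$ has a weak derivative in $L^2_{loc}$, and $I(H)\le I_0<\infty$ by weak lower semicontinuity.
\end{proof}

\begin{theorem}\label{th:leading}
Let Assumption \ref{ass:H} hold, and assume that $H$ is not a.e.\ constant. Fix $s$, $\pi$ and $Q\ne0$, and define $\Pi_\eta$ by
$$
p^*(t,s,\pi,Q)=P(t,s)-\ve\pi\,\pa_sP(t,s)-Q\,\Pi_\eta .
$$
Then the following statements hold as $\eta\to0$.
\begin{itemize}
\item[(i)] The ratios $\Pi_\eta/A_\eta$ and $\Pi_\eta/\cV(1/\kappa)$ eventually stay between two positive constants.
\item[(ii)] If $H$ is uniformly continuous, or if $I(H)<\infty$, then $\Pi_\eta/A_\eta\to1$.
\item[(iii)] $p^*-P=O(\sqrt\eta)$ if and only if $I(H)<\infty$. In that case,
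\begin{equation}\label{eq:first}
p^*(t,s,\pi,Q)=P(t,s)-\sqrt{2\eta\gamma\sigma^2}\,\Big(\pi\,\pa_sP(t,s)+(1+b)\,Q\,\EE[H'(S_T)^2]\Big)+o(\sqrt\eta).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
As $I(H)>0$, Lemma \ref{le:A} gives $\ve=O(A_\eta)$. We first estimate $\cD(s,Q)$, then move $s$ to $y_\eta$, and finally differentiate in $Q$.

The function $G=\gamma QH(h\,\cdot)$ belongs to $\cG_{\gamma|Q|L}$, so the constant $M$ in \eqref{eq:bounds} can be chosen independently of $\eta$. Let $(Y,Z)$ solve \eqref{eq:bsde} with $(\tau,z)=(\theta,s/h)$. Let $Y^0_r:=\EE[G(z+B_\theta)|\cF_r]$, so that $dY^0=Z^0dB$ with $Z^0_r=\gamma Qh\,\pa_sP(t+r/\kappa,s+hB_r)$. In terms of the norm $|V|_\rho^2:=\EE\int_0^\theta\rho_rV_r^2dr$, we have
\begin{equation}\label{eq:norms}
|Z|_\rho^2=2\gamma\,\cD(s,Q),\qquad|Z^0|_\rho^2=\gamma Q^2A_\eta .
\end{equation}
The process $\delta:=Y^0-Y$ takes values in $[0,M]$, vanishes at $\theta$, and satisfies $d\delta_r=-\frac12\rho_rZ_r^2dr+(Z_r^0-Z_r)dB_r$. Let $\phi$ be smooth and nondecreasing on $[0,M]$, with $\phi(0)=0$. It\^o's formula and $\rho\le1$ give, for every $r\le\theta$,
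$$
\EE\int_r^\theta\phi''(\delta_u)(Z_u-Z_u^0)^2du\le\EE\int_r^\theta\phi'(\delta_u)Z_u^2\,du .
$$
The weight $u\mapsto\rho_u$ is positive and nondecreasing, so it is a positive mixture of the indicators of $[r,\theta]$. Therefore the same inequality holds for the integrals over $[0,\theta]$ with this weight. We apply it with $\phi'(x)=x$, and then with $\phi'(x)=e^{2x}-1$. In the second case we use $\phi''=2\phi'+2$ and $Z^2\le2(Z-Z^0)^2+2(Z^0)^2$. The results are
\begin{equation}\label{eq:two}
|Z-Z^0|_\rho^2\le M|Z|_\rho^2,\qquad|Z-Z^0|_\rho^2\le\EE\int_0^\theta\rho_r(e^{2\delta_r}-1)(Z_r^0)^2dr .
\end{equation}
Together with \eqref{eq:norms}, they yield
\begin{equation}\label{eq:ratio}
(1+\sqrt M)^{-2}\le\frac{2\,\cD(s,Q)}{Q^2A_\eta}\le(1+e^M)^2 .
\end{equation}

We claim that the ratio in \eqref{eq:ratio} tends to $1$ in the two cases of (ii). If $H$ has a modulus of continuity $\omega$, then $G\in\cG_{\gamma|Q|\omega(h)}$. So we may take $M\to0$, and \eqref{eq:two} proves the claim. If $I(H)<\infty$, we may assume that $H$ is continuous, since null sets do not affect the problem. By \eqref{eq:sandwich}, $\delta_r\le\EE[\chi_h(s+hB_\theta)|\cF_r]$, where
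$$
\chi_h(x):=\sup_{u}\big\{\gamma Q(H(x)-H(x+hu))-u^2/4\big\}\in[0,M].
$$
The supremum can be restricted to a bounded set that does not depend on $h$, so $\chi_h\to0$ pointwise. As $s+hB_\theta$ has the law of $S_T$, Doob's inequality shows that $\sup_r\delta_r\to0$ in probability. In addition, $h^{-1}\sup_r|Z_r^0|$ has the law of $\gamma|Q|\sup_r|\pa_sP_r|$, which is square integrable and does not depend on $\eta$. The second inequality in \eqref{eq:two} now gives $|Z-Z^0|_\rho^2=o(h^2)=o(A_\eta)$, and the claim follows.

Next, \eqref{eq:tail} with $k=\theta/2$ shows that $\gamma\cD(y,Q)=U(y)+O(e^{-\theta/2})$, uniformly in $y$. Here $U$ is the convolution of $\varphi_{v/2}$ with a function taking values in $[0,M]$. By the Cauchy-Schwarz inequality, $(U')^2\le2MU/v$, so $\sqrt U$ is Lipschitz uniformly in $\eta$. Hence
$$
\sqrt{\cD(y_\eta,Q)}-\sqrt{\cD(s,Q)}=O(\ve)=o(\sqrt{A_\eta}).
$$
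Thus, for every $Q\ne0$, the ratio $\cD(y_\eta,Q)/A_\eta$ eventually stays between two positive constants, and it tends to $Q^2/2$ in the cases of (ii).

Finally, \eqref{eq:pstar} gives $Q\Pi_\eta=\pa_Q\cD(y_\eta,Q)+O(\ve^2)$. By convexity,
$$
\cD(y_\eta,Q)\le Q\,\pa_Q\cD(y_\eta,Q)\le\cD(y_\eta,2Q),
$$
which, with Lemma \ref{le:A}, proves (i). The convergence of derivatives of convex functions proves (ii). Statement (iii) follows from (i), (ii) and Lemma \ref{le:A}.
\end{proof}

\begin{remark}
By It\^o's isometry, $I(H)=(\pa_sP(t,s))^2+\sigma^2\int_t^T\EE[(\pa_{ss}P(r,S_r))^2]dr$. If $l$ is proportional to $\eta$, then $b\to0$, and \eqref{eq:first} becomes the formula of \cite[Theorem 3]{EN}. That formula therefore holds for all Lipschitz payoffs. If $l>0$ is fixed, then $b\to1$ and the coefficient of $Q$ doubles.
\end{remark}

\begin{remark}
Every exponent between $1/4$ and $1/2$ occurs. For $H(x)=(x-K)_+^\alpha$ with $0<\alpha\le1/2$, scaling gives $\pa_sP(T-u,x)=u^{(\alpha-1)/2}k_\alpha((x-K)/\sqrt u)$. The function $k_\alpha$ is positive and continuous, has Gaussian decay at $-\infty$, and satisfies $k_\alpha(z)\sim\alpha z^{\alpha-1}$ at $+\infty$. So $\cV(u)$ has order $u^{\alpha+1/2}$ for $\alpha<1/2$, and order $u\log(1/u)$ for $\alpha=1/2$. The corresponding orders of $\Pi_\eta$ are $\eta^{(2\alpha+1)/4}$ and $\sqrt\eta\log(1/\eta)$.
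\end{remark}

\subsection{Expansion to all orders}

In the rest of this section, we adopt the convention of \cite{EN}: for a fixed $\bar l\ge0$,
\begin{equation}\label{eq:conv}
l=\bar l\eta,\qquad\text{so that}\qquad b=b(h)=\frac{\bar lh^2}{\bar lh^2+2\sigma^2}.
\end{equation}
We fix $h_0\in(0,1]$ such that $b(h_0)\le1/2$.

\begin{ass}\label{ass:piece}
There are points $-\infty=K_0<K_1<\dots<K_N<K_{N+1}=\infty$, with $N\ge0$, and functions $H_0,\dots,H_N\in C^\infty(\RR)$ with bounded derivatives of all orders $\ge1$, such that $H=H_j$ on $[K_j,K_{j+1})\cap\RR$.
\end{ass}

This covers all finite portfolios of calls, puts and digitals. For $j=1,\dots,N$, we denote the jumps of $H$ and $H'$ by
$$
d_j:=(H_j-H_{j-1})(K_j),\qquad d_j':=(H_j'-H_{j-1}')(K_j).
$$
For $a\in\RR$, let $g^a$ be the solution $g[a\bone_{[0,\infty)}]$ of \eqref{eq:g} with $b=0$, and set
\begin{equation}\label{eq:Lambda}
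\Lambda(a):=\frac12\int_0^\infty\!\!\int_\RR\sech^2\tau\,\big(\pa_zg^a(\tau,z)\big)^2dz\,d\tau .
\end{equation}
This function does not depend on any parameter of the model. We also need two constants, expressed through the Riemann zeta function:
$$
c_0:=(\sqrt2-4)\,\zeta(-\tfrac12)\approx0.538,\qquad c_1:=(2^{-1/2}-1)\,\zeta(\tfrac12)\approx0.428 .
$$
The expansion rests on the following lemma, which we prove in Appendix B.

\begin{lemma}\label{le:main}
The function $\Lambda$ is finite and smooth, with $\Lambda(a)=c_0a^2/2+O(a^3)$ as $a\to0$. Under Assumption \ref{ass:piece} and convention \eqref{eq:conv}, there is $\Psi\in C^\infty([0,h_0]\times\RR^2)$ such that, for every $k$,
$$
\gamma\,\cD(y,Q)=\Psi(h,Q,y)+O(h^k)
$$
as $h\to0$, locally uniformly in $(Q,y)$. The Taylor expansion of $\Psi$ in $h$ begins with
\begin{equation}\label{eq:Psi1}
\Psi=h\sum_{j=1}^N\varphi_v(K_j-y)\,\Lambda(\gamma Qd_j)+O(h^2).
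\end{equation}
If $H$ is continuous, then
\begin{equation}\label{eq:Psi2}
\Psi=\frac{\gamma^2Q^2}2\Big(h^2\int_\RR H'(x)^2\varphi_v(x-y)dx-c_1h^3\sum_{j=1}^N(d_j')^2\varphi_v(K_j-y)\Big)+O(h^4).
\end{equation}
If $N=0$, the Taylor series contains only even powers of $h$.
\end{lemma}

\begin{theorem}\label{th:series}
Let Assumption \ref{ass:piece} and convention \eqref{eq:conv} hold, and recall that $h=(2\eta\sigma^2/\gamma)^{1/4}$. There are smooth functions $p_1,p_2,\dots$ of $(s,\pi,Q)$, independent of $\eta$, such that, for every $k\ge1$,
\begin{equation}\label{eq:series}
p^*(t,s,\pi,Q)=P(t,s)+\sum_{i=1}^kp_i\,h^i+O(h^{k+1})\qquad\text{as }\eta\to0,
\end{equation}
locally uniformly in $(s,\pi,Q)$. The first coefficient is
$$
p_1=-\sum_{j=1}^N\varphi(K_j)\,d_j\,\Lambda'(\gamma Qd_j).
$$
If $H$ is continuous, then $p_1=0$ and
$$
p_2=-\gamma\Big(\pi\,\pa_sP(t,s)+Q\,\EE[H'(S_T)^2]\Big),\qquad p_3=c_1\gamma Q\sum_{j=1}^N(d_j')^2\varphi(K_j).
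$$
If $N=0$, all coefficients with an odd index vanish.
\end{theorem}

\begin{proof}
By convexity, $\pa_Q\cD(y,Q)$ lies between the backward and forward difference quotients of $\cD(y,\cdot)$ with step $h^k$. We apply Lemma \ref{le:main} with $2k$ in place of $k$. Since $\pa_{QQ}\Psi$ is locally bounded, both quotients equal $\gamma^{-1}\pa_Q\Psi+O(h^k)$. As $y_\eta=s-\gamma h^2\pi+O(e^{-v/h^2})$, formula \eqref{eq:pstar} gives, for every $k$,
$$
p^*(t,s,\pi,Q)=P(t,s-\gamma h^2\pi)-\gamma^{-1}\pa_Q\Psi(h,Q,s-\gamma h^2\pi)+O(h^k).
$$
The first two terms on the right are smooth in $(h,s,\pi,Q)$ up to $h=0$. Taylor's formula gives \eqref{eq:series}, and the statements about the coefficients follow from Lemma \ref{le:main}.
\end{proof}

Theorem \ref{th:series} distinguishes three types of payoffs.
\begin{enumerate}
\item[i)] For a smooth payoff ($N=0$), the expansion proceeds in powers of $\sqrt\eta$, and the remainder in the formula of \cite{EN} is $O(\eta)$.
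\item[ii)] For a continuous payoff with a kink, and $Q\neq0$, that remainder has exact order $\eta^{3/4}$. The new term always reduces the price impact in the option's market. For a call with strike $K$, we have $\EE[H'(S_T)^2]=\pa_sP(t,s)$, and hence
$$
p^*=P(t,s)-\gamma h^2(\pi+Q)\,\pa_sP(t,s)+c_1\gamma h^3Q\,\varphi(K)+O(\eta).
$$
\item[iii)] For a payoff with a jump, the expansion starts with a term in $\eta^{1/4}$. For the digital $H=\bone_{[K,\infty)}$,
\begin{equation}\label{eq:digital}
p^*=P(t,s)-h\,\varphi(K)\,\Lambda'(\gamma Q)+O(\sqrt\eta).
\end{equation}
\end{enumerate}

\subsection{Price impact of a digital option}

By \eqref{eq:digital}, the function $\Lambda'$ gives the shape of the price impact in the market for a digital. We have no closed formula for it, but we can identify its behavior at both ends. The large position asymptotics also hold for the price itself, when $Q$ grows as $\eta$ vanishes.

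\begin{theorem}\label{th:digital}
The function $\Lambda$ is even and convex, and
$$
\Lambda'(a)=c_0a+O(a^3)\ \text{ as }a\to0,\qquad\Lambda'(a)\sim\sqrt{2a}\ \text{ as }a\to\infty .
$$
Moreover, let $H=\bone_{[K,\infty)}$, let \eqref{eq:conv} hold, and fix $s$. If $\eta\to0$ and $|Q|\to\infty$, with $Q\sqrt\eta\to0$ and $\pi=O(|Q|)$, then
\begin{equation}\label{eq:sqrt}
P(t,s)-p^*(t,s,\pi,Q)\sim\sgn(Q)\,\varphi(K)\,(8\eta\gamma\sigma^2)^{1/4}\sqrt{|Q|}.
\end{equation}
\end{theorem}

\begin{proof}
For $G=a\bone_{[0,\infty)}$ and $b\in[0,1)$, let $\delta^a(\tau,\cdot):=\cP_\tau G-g[G](\tau,\cdot)\ge0$. This function is convex in $a$. Equation \eqref{eq:g} is invariant under reflection and under addition of constants, so $\delta^{-a}(\tau,z)=\delta^a(\tau,-z)$. For $b=0$, \eqref{eq:tail} with $k=0$ and Tonelli's theorem give
$$
\Lambda(a)=\lim_{\tau\to\infty}\int_\RR\delta^a(\tau,z)dz .
$$
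Hence $\Lambda$ is even and convex, and its behavior at zero follows from Lemma \ref{le:main}.

Let $a>0$ and $\tau\ge\tau_0>0$. By \eqref{eq:sandwich} and \eqref{eq:tail},
\begin{equation}\label{eq:squeeze}
\cP_{\tau-\tau_0}\underline\delta\le\delta^a(\tau,\cdot)\le\cP_\tau\overline\delta,
\end{equation}
where
$$
\underline\delta:=\delta^a(\tau_0,\cdot)\bone_{[0,2\sqrt a]},\qquad\overline\delta(z):=(G-G^{(1+b)})(z)=\Big(a-\frac{z^2}{2(1+b)}\Big)^+\bone_{\{z\ge0\}}.
$$
Both functions are supported in $[0,2\sqrt a]$, and $\int\overline\delta=\frac23\sqrt{2(1+b)}\,a^{3/2}$. The upper bound in \eqref{eq:sandwich}, with $z'=-a^{1/4}$, and the inequality $R(\tau_0)\ge\tanh\tau_0$ give, for $x>0$,
$$
\frac{\delta^a(\tau_0,\sqrt a\,x)}a\ge\Phi_{\tau_0}(\sqrt a\,x)-\Phi_{\tau_0}(-a^{1/4})-\frac{(x+a^{-1/4})^2}{2\tanh\tau_0}\ \xrightarrow[a\to\infty]{}\ 1-\frac{x^2}{2\tanh\tau_0}.
$$
By Fatou's lemma, $\liminf_{a\to\infty}a^{-3/2}\int\underline\delta\ge\frac23\sqrt{2\tanh\tau_0}$, uniformly in $b$. We take $b=0$, integrate \eqref{eq:squeeze} in $z$, and send $\tau$, $a$ and $\tau_0$ to infinity, in this order. This gives $\Lambda(a)\sim\frac{2\sqrt2}3a^{3/2}$. The convex functions $x\mapsto a^{-3/2}\Lambda(ax)$ thus converge to $\frac{2\sqrt2}3x^{3/2}$ on $(0,\infty)$. Their derivatives at $x=1$ give $\Lambda'(a)\sim\sqrt{2a}$.

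For the last statement, note that $\gamma\cD(y_\eta,Q)=\delta^{\gamma Q}(\theta,(y_\eta-K)/h)$. We have $b\to0$, $h^2\gamma|Q|=\ve|Q|\to0$ and $y_\eta-s=O(\ve|Q|)$. So the kernels of $\cP_\theta$ and $\cP_{\theta-\tau_0}$, from the point $(y_\eta-K)/h$ to $z$, equal $h\varphi(K)(1+o(1))$, uniformly over $z=O(\sqrt{|Q|})$. Using \eqref{eq:squeeze}, reflected if $Q<0$, and letting $\tau_0\to\infty$ last, we obtain
$$
\frac{\gamma\,\cD(y_\eta,xQ)}{h\varphi(K)|\gamma Q|^{3/2}}\to\frac{2\sqrt2}3x^{3/2}\qquad\text{for every }x>0 .
$$
Differentiating at $x=1$, we get $\pa_Q\cD(y_\eta,Q)\sim\sgn(Q)\varphi(K)\sqrt{2\ve|Q|}$. As $P(t,y_\eta)-P(t,s)=O(\ve|Q|)$ is negligible, \eqref{eq:sqrt} follows from \eqref{eq:pstar}.
\end{proof}

\section{Appendix A}

We use two facts from \cite[Theorems 2.2, 2.3 and 3.1]{Ka}. Let $a$ satisfy the hypothesis of Lemma \ref{le:linear}, and let $\mathcal E:=\exp(-\int_0^\tau a_rdB_r-\frac12\int_0^\tau a_r^2dr)$.
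\begin{itemize}
\item[A1] (John-Nirenberg inequality). If $0\le\beta\Theta<1$, then $\EE\exp(\beta\int_0^\tau a_r^2dr)\le(1-\beta\Theta)^{-1}$.
\item[A2] (reverse H\"older inequality). $\EE\,\mathcal E=1$, and $\EE\,\mathcal E^{p_0}\le C$ for some $p_0>1$ and $C<\infty$ that depend only on $\Theta$.
\end{itemize}

\noindent{\bf Proof of Lemma \ref{le:linear}}. Let $d\QQ:=\mathcal E\,d\PP$. By the Cauchy-Schwarz inequality and A1, for a small $\beta>0$ depending only on $\Theta$,
$$
\EE^\QQ\big[(d\PP/d\QQ)^{1+\beta}\big]=\EE\,\mathcal E^{-\beta}\le\Big(\EE\exp\Big((2\beta^2+\beta)\int_0^\tau a_r^2dr\Big)\Big)^{1/2}\le2 .
$$
With A2 and H\"older's inequality, this bounds each $L^p$-norm under one of the two measures by a higher norm under the other. The constants and exponents depend only on $(p,\Theta)$. Under $\QQ$, the process $\tilde B:=B+\int_0^\cdot a_rdr$ is a Brownian motion with the martingale representation property. A pair $(U,V)\in\cB$ solves the equation if and only if
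$$
U_r+\int_0^rF_udu=\EE^\QQ\Big[\xi+\int_0^\tau F_udu\,\Big|\,\cF_r\Big]=U_0+\int_0^rV_u\,d\tilde B_u .
$$
This formula defines a unique pair. The inequalities of Doob and Burkholder-Davis-Gundy bound its norms under $\QQ$, with constants independent of $\tau$. Returning to $\PP$ completes the proof.\qed

\section{Appendix B}

\noindent{\bf Proof of Lemma \ref{le:main}}. We split the loss into the contributions of unit time intervals, and show that each of them is a nearly local functional of the payoff. This lets us treat the smooth pieces and the singular points separately.

\smallskip
\emph{Step 1: locality.} For $G\in\cG_L$, $g=g[G]$ and an integer $n\ge0$, set $\cL_n[G]:=\cP_1[g(n,\cdot)]-g(n+1,\cdot)$. If $(Y,Z)$ solves \eqref{eq:bsde} with $\tau=n+1$, then
\begin{equation}\label{eq:Ln}
\cL_n[G](z)=\EE[Y_1-Y_0]=\frac12\EE\int_0^1\rho_rZ_r^2dr .
\end{equation}
By uniqueness, $\cL_n$ commutes with translations and with reflection, and it is unchanged when a constant is added to $G$. By \eqref{eq:bounds} and \eqref{eq:tail},
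\begin{equation}\label{eq:Ldecay}
0\le\cL_n[G]\le Ce^{-n}.
\end{equation}
We claim that, if $G,\tilde G\in\cG_L$ agree on $(z-d,z+d)$ for some $d\ge0$, then, for every $k$,
\begin{equation}\label{eq:local}
|\cL_n[G](z)-\cL_n[\tilde G](z)|\le C_k\,e^{-n/3}(1+d)^{-k},
\end{equation}
where $C_k$ depends only on $(k,L)$. For $d\le1$ this follows from \eqref{eq:Ldecay}. For $d>1$, we have
$$
|(G-\tilde G)(z+B_{n+1})|\le2L(1+|B_{n+1}|)\bone_{\{|B_{n+1}|\ge d\}} .
$$
So \eqref{eq:stab} and \eqref{eq:Ln} bound the left hand side of \eqref{eq:local} by $C(1+n)^{k+1}d^{-2k}$. The geometric mean of this bound and \eqref{eq:Ldecay} gives the claim.

\smallskip
\emph{Step 2: construction of $\Psi$.} Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,v/4]$ and to $0$ on $[v/2,\infty)$. Set $\psi(u,x):=\chi(u)\varphi_{v-u}(x)$, understood as zero for $u\ge v/2$. Let $G=\gamma QH(h\,\cdot)$. Telescoping and \eqref{eq:tail} give
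$$
\cP_\theta G-g(\theta,\cdot)=\sum_{n+1\le\theta}\cP_{\theta-n-1}\cL_n[G]+O(e^{-\theta}).
$$
By \eqref{eq:Ldecay}, the terms with $n+1>\theta/4$ add up to $O(e^{-\theta/4})$. Hence, by \eqref{eq:D},
\begin{equation}\label{eq:sum}
\gamma\,\cD(y,Q)=\sum_{n\ge0}\int_\RR\psi\big((n+1)h^2,x-y\big)\,\cL_n[G](x/h)\,dx+O(e^{-\theta/4}).
\end{equation}

Fix $\bar Q>0$, and let $(h,Q)$ range over $\Xi:=[-h_0,h_0]\times[-\bar Q,\bar Q]$, with $b=b(h)$. For $j=0,\dots,N$, we define the regular terms
$$
\cR_{j,n}(x):=\cL_n\big[\gamma Q\big(H_j(x+h\,\cdot)-H_j(x)\big)\big](0).
$$
For $h>0$, we have $\cR_{j,n}(x)=\cL_n[\gamma QH_j(h\,\cdot)](x/h)$. For $j=1,\dots,N$, we set
$$
G_j^-:=\gamma QH_{j-1}(K_j+h\,\cdot),\qquad G_j^+:=\gamma QH_j(K_j+h\,\cdot),\qquad G_j:=G_j^-\bone_{(-\infty,0)}+G_j^+\bone_{[0,\infty)},
$$
and we define the singular terms
$$
\cI_{j,n}:=\cL_n[G_j]-\cL_n[G_j^-]\bone_{(-\infty,0)}-\cL_n[G_j^+]\bone_{[0,\infty)} .
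$$
All these initial data belong to a single class $\cG_L$. By \eqref{eq:Ldecay} and \eqref{eq:local}, uniformly on $\Xi$ and for every $k$,
\begin{equation}\label{eq:RI}
|\cR_{j,n}(x)|\le Ce^{-n},\qquad|\cI_{j,n}(z)|\le C_ke^{-n/3}(1+|z|)^{-k}.
\end{equation}
We claim that, for $h>0$ and every $k$, uniformly in $i$ and $x\in[K_i,K_{i+1})$,
\begin{equation}\label{eq:split}
\cL_n[G](x/h)=\cR_{i,n}(x)+\sum_{j=1}^N\cI_{j,n}\Big(\frac{x-K_j}h\Big)+O(h^ke^{-n/3}).
\end{equation}
Choose $r_0>0$ such that the points $K_j$ are at least $3r_0$ apart. By \eqref{eq:RI}, the summands with $|x-K_j|>r_0$ can be absorbed in the error. If this applies to all $j$, then $G$ agrees with $\gamma QH_i(h\,\cdot)$ within distance $r_0/h$ of $x/h$, and \eqref{eq:local} gives \eqref{eq:split}. Otherwise, $|x-K_j|\le r_0$ for exactly one $j$. Then $G$ agrees with $G_j(\cdot-K_j/h)$ on the same neighborhood, and $\cL_n[G_j](z)=\cR_{i,n}(x)+\cI_{j,n}(z)$ at $z=(x-K_j)/h$. So \eqref{eq:local} again gives \eqref{eq:split}.

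Inserting \eqref{eq:split} into \eqref{eq:sum}, we obtain $\gamma\cD=\Psi+O(h^k)$ for every $k$, where $\Psi:=\Psi_0+h\Psi_1$ and
\begin{align*}
\Psi_0&:=\sum_{n\ge0}\sum_{j=0}^N\int_{K_j}^{K_{j+1}}\psi\big((n+1)h^2,x-y\big)\,\cR_{j,n}(x)\,dx,\\
\Psi_1&:=\sum_{n\ge0}\sum_{j=1}^N\int_\RR\psi\big((n+1)h^2,K_j+hz-y\big)\,\cI_{j,n}(z)\,dz .
\end{align*}

\smallskip
\emph{Step 3: smoothness.} The data that define $\cR_{j,n}(x)$ and $\cI_{j,n}$ satisfy the assumptions of Lemma \ref{le:smooth}, with $w=(h,Q)$, uniformly in $x$. For $G_j$, this holds because the singular point stays at $z=0$. By \eqref{eq:Ln}, the terms $\cR_{j,n}(x)$ and $\cI_{j,n}(z)$ are therefore smooth in $(h,Q)$. Their derivatives are bounded by polynomials in $n$ and in $(n,|z|)$, respectively. We combine these bounds with \eqref{eq:RI} through the classical interpolation inequality
$$
\|u\|_{C^i(\Xi)}\le C\|u\|_{C^0(\Xi)}^{1/2}\|u\|_{C^{2i}(\Xi)}^{1/2}.
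$$
This gives, for all $\alpha$ and $k$,
$$
|\pa^\alpha_{(h,Q)}\cR_{j,n}(x)|\le Ce^{-n/7},\qquad|\pa^\alpha_{(h,Q)}\cI_{j,n}(z)|\le Ce^{-n/7}(1+|z|)^{-k}.
$$
All derivatives of $\psi$ have Gaussian decay in the space variable, uniformly in $u$. Hence $\Psi_0$ and $\Psi_1$ are smooth on $\Xi\times\RR$, and they may be differentiated under the sums and integrals. Since $\bar Q$ is arbitrary, $\Psi\in C^\infty([0,h_0]\times\RR^2)$.

By reflection invariance, and because $b(h)$ is even, $\cR_{j,n}$ and $\Psi_0$ are even in $h$. This proves the statement about $N=0$.

\smallskip
\emph{Step 4: the first coefficients.} Consider a family $G^w$ as in Lemma \ref{le:smooth}, with a scalar parameter $w$, such that $G^0$ is constant and $b=0$ at $w=0$. Let $\dot G:=\pa_wG^w|_{w=0}$. At $w=0$ we have $Z=0$, so \eqref{eq:firstder} gives $\pa_wZ_r=\pa_z\cP_{\tau-r}\dot G(z+B_r)$. By \eqref{eq:Ln}, for fixed $(n,z)$,
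\begin{equation}\label{eq:second}
\cL_n[G^w](z)=\frac{w^2}2\int_n^{n+1}\sech^2\tau\;\cP_{n+1-\tau}\big[(\pa_z\cP_\tau\dot G)^2\big](z)\,d\tau+O(w^3).
\end{equation}
By Step 3, the Taylor coefficients obtained in this way may be summed and integrated. We will also use
\begin{equation}\label{eq:mellin}
\int_0^\infty\tau^{x-1}\sech^2\tau\,d\tau=2^{2-x}(1-2^{2-x})\,\Gamma(x)\,\zeta(x-1),\qquad x>0,\ x\ne2 .
\end{equation}
For $x>2$, this follows from $\sech^2\tau=4\sum_{i\ge1}(-1)^{i-1}ie^{-2i\tau}$, and it extends by analytic continuation.

For the regular terms, we take $w=h$ and $\dot G(z)=\gamma QH_j'(x)z$. As $\Psi_0$ is even in $h$, we get
\begin{equation}\label{eq:Psi0}
\Psi_0=\frac{\gamma^2Q^2h^2}2\sum_{j=0}^N\int_{K_j}^{K_{j+1}}H_j'(x)^2\varphi_v(x-y)dx+O(h^4).
\end{equation}

For the singular terms at $h=0$, the functions $G_j^\pm$ are constant, so $\cI_{j,n}=\cL_n[\gamma Qd_j\bone_{[0,\infty)}]$ with $b=0$. By \eqref{eq:Ln}, \eqref{eq:Lambda} and Tonelli's theorem,
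$$
\sum_{n\ge0}\int_\RR\cL_n[a\bone_{[0,\infty)}](z)dz=\Lambda(a).
$$
This proves \eqref{eq:Psi1}. Step 3, applied to a digital payoff, shows that $\Lambda$ is finite and smooth. We now use \eqref{eq:second} with $w=a$ and $\dot G=\bone_{[0,\infty)}$. Since $\int\varphi_\tau^2=1/(2\Gamma(\frac12)\sqrt\tau)$, formula \eqref{eq:mellin} with $x=1/2$ gives $\Lambda(a)=c_0a^2/2+O(a^3)$.

Finally, assume that $d_j=0$, and let $\beta:=H_{j-1}'(K_j)$. Then \eqref{eq:second}, with $w=h$, applies to $G_j$ and to $G_j^\pm$. For $G_j$, we have $\pa_z\cP_\tau\dot G=\gamma Q(\beta+d_j'\Phi_\tau)$. Note that $\int(\cP_ru-u)dz=0$ whenever $u$ is a sum of a step function and an integrable function. So the operator $\cP_{n+1-\tau}$ drops out after integration in $z$, and
$$
\sum_{n\ge0}\int_\RR\cI_{j,n}\,dz=\frac{\gamma^2Q^2h^2}2\int_0^\infty\sech^2\tau\int_\RR\Big((\beta+d_j'\Phi_\tau)^2-(\beta+d_j'\bone_{[0,\infty)})^2\Big)dz\,d\tau+O(h^3).
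$$
As $\int(\Phi_\tau-\bone_{[0,\infty)})dz=0$, the inner integral equals
$$
-(d_j')^2\int_\RR\Phi_\tau(1-\Phi_\tau)dz=-(d_j')^2\sqrt\tau/\Gamma(\tfrac12).
$$
By \eqref{eq:mellin} with $x=3/2$, the double integral is $-c_1(d_j')^2$. Each $\cI_{j,n}$ vanishes to second order at $h=0$, so the factor $\psi$ enters the coefficient of $h^2$ in $\Psi_1$ only through its value $\varphi_v(K_j-y)$ at $h=0$. Hence, for a continuous $H$,
$$
\Psi_1=-\frac{c_1\gamma^2Q^2h^2}2\sum_{j=1}^N(d_j')^2\varphi_v(K_j-y)+O(h^3).
$$
Together with \eqref{eq:Psi0}, this proves \eqref{eq:Psi2}.\qed

\end{document}
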